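# Randomized Index Policies for Simulation Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted Markov decision problem can be solved without tossing coins or consulting a calendar. The search for an index policy for simulation selection has therefore been a search among deterministic, stationary rules. We show that this restriction is costly. We consider $k\ge2$ alternatives with independent normal priors, normal output with known variances, and a common time and cost per replication. Regret is measured against perfect information. As the discount rate per replication, $\delta$, tends to zero with the priors fixed, the best deterministic index policy has regret of order $\delta^{1/2}$, and we determine its constant within a factor $\sqrt2$. The optimal regret is of order $\delta^{2/3}$. Index policies attain it, including its leading constant, if each alternative may redraw its index and action at every stage. They also attain it if they are deterministic but may read the stage number. Finally, suppose that the discount rate is fixed, replications are cut into ever shorter runs, and alternatives may request batches. Randomized index policies then approach the optimal value. For small discount rates, deterministic ones do not.

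*Key words:* simulation, ranking and selection, stoppable bandits, index policies, randomization, optimal stopping

---

A manager who simulates several designs before implementing one must weigh the risk of a poor choice against the cost of delay. Chick and Gans (2009) formulate this *simulation selection problem* and identify it as a stoppable bandit. They ask whether it can be solved by an index. Each alternative would then compute a priority from its own posterior distribution, and the alternative with the highest priority would be either simulated or implemented.

Their analysis begins with a standard reduction: some optimal policy is deterministic and stationary, so other policies may be set aside. They then examine index policies built from deterministic, stationary stopping rules. But the reduction concerns policies that see every alternative's state. Is it still harmless once the manager has decided to use an index?

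It is not. Under a deterministic rule, an alternative that asks to be implemented can never withdraw the request. It is no longer simulated, so its state never changes. It must therefore collect enough data for a close contest before it knows whether there is one. A coin tossed at every stage lets it make a tentative offer and then return to simulation if a rival objects. We show that this is enough to close the gap to the optimum in two asymptotic regimes.

Section 1 states the model, which has independent normal priors and known variances. Section 2 reviews related work, and §3 collects facts about Chernoff's sequential test. Sections 4 and 5 let the discount rate $\delta$ tend to zero with the priors fixed. Section 4 shows that deterministic index policies have regret of order at least $\delta^{1/2}$, an order that a one-stage allocation already achieves. Section 5 constructs randomized index policies whose regret is asymptotic to the optimal regret, which is of order $\delta^{2/3}$. Section 6 fixes $\delta$, allows batch requests, and shows that randomized indices lose nothing in the diffusion limit. The Appendix contains all proofs.

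## 1. Problem Description

### 1.1. The Simulation Selection Problem

A manager may implement one of the alternatives $0,1,\dots,k$, where $k\ge2$. Alternative 0 has a known net present value $\theta_0=m\ge0$. The other values are independent, and $\theta_i$ has a $\mathrm{Normal}(\mu_{0i},\sigma_i^2/t_{0i})$ prior with density $f_i$ and distribution function $F_i$. Here $\sigma_i,t_{0i}>0$ are known, and we put $\sigma_0=0$.

Given $\theta_i$, replications of alternative $i$ are independent $\mathrm{Normal}(\theta_i,\sigma_i^2)$ variables. We write the sum of the first $n$ as $S_i(n)=\theta_in+\sigma_iB_i(n)$, where the $B_i$ are independent standard Brownian motions. The *state* of alternative $i$ is $(\mu_i,t_i)$, where
$$t_i=t_{0i}+n,\qquad \mu_i=\mu_i(n)=\frac{t_{0i}\mu_{0i}+S_i(n)}{t_i}.$$
Its posterior distribution is $\mathrm{Normal}(\mu_i,\sigma_i^2/t_i)$.

A policy $\pi$ runs $T$ replications in sequence and then implements an alternative $I$. Its value is
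$$V^\pi=\mathrm E[e^{-\delta T}\theta_I],\tag{1}$$
with no reward if $T=\infty$. The model also covers a common cost $c$ per replication. With $\bar c=c/(1-e^{-\delta})$, the reward is then $e^{-\delta T}(\theta_I+\bar c)-\bar c$, so one adds $\bar c$ to $m$ and to every prior mean. All limits below hold $\bar c$ fixed.

Let $\theta^*=\max_{0\le i\le k}\theta_i$. The *regret* $R^\pi=\mathrm E\theta^*-V^\pi$ is the expectation of the *loss*
$$\theta^*(1-e^{-\delta T})+e^{-\delta T}(\theta^*-\theta_I).\tag{2}$$
Both terms are nonnegative. We write $V^*$ and $R^*$ for the optimal value and regret.

The *$M$-fold refinement* of the problem replaces each replication by $M$ short ones, each with variance $M\sigma_i^2$ and discount factor $e^{-\delta/M}$. We keep the original units, so that $n$ and $T$ become multiples of $1/M$. Letting $M\to\infty$ gives the diffusion limit. Unless stated otherwise, $M=1$.

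### 1.2. Index Policies and Hierarchical Policies

Under an *index policy*, every alternative submits a *bid* at every stage. A bid consists of an index in $[-\infty,\infty]$ and an action. The action is either to implement the bidder or to run a stated positive number of its replications. Alternative 0 can only ask to be implemented. The action with the highest index is carried out, and ties are broken by label.

Bids are drawn independently across alternatives and stages, each from a distribution determined by the bidder's own state. These distributions may be designed using the bidder's label and the fixed data of the problem. The policy is *deterministic* if they are all point masses. We use the superscript "rnd" for the best value and regret over all index policies, and "det" for the best over deterministic ones.

A policy is *hierarchical* if there are stopping times $\tau_1,\dots,\tau_k\le\infty$ with the following properties:

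- Each $\tau_i$ depends only on the output of alternative $i$ and on a private random seed.
- Alternative $i$ is never simulated beyond $\tau_i$.
- Alternative $i$ can be implemented only when it has reached $\tau_i$.

The order of sampling and the final choice may use all the data. We use the superscript "hier" for this class, which contains the hierarchical policies of Chick and Gans.

A deterministic index policy is hierarchical, with $\tau_i$ the sample size at which $i$ first asks to be implemented. Hence $R^{\rm hier}\le R^{\rm det}$. A policy that tosses coins only when an alternative enters a new state is also hierarchical.

## 2. Literature Review

Two streams of work bear on this paper. One concerns index policies, and the other concerns the asymptotics of Bayesian selection.

Blackwell (1965) gives conditions under which deterministic, stationary policies suffice for discounted problems. Gittins (1979) solves the discounted bandit with a deterministic index. Glazebrook (1979) and Whittle (1980) give conditions under which that solution extends to arms with several actions. Indices can fail in related search models (Doval 2018, Ke and Villas-Boas 2019).

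In the literature on costly inspection, hierarchical policies are called *committing* policies. Beyhaghi and Kleinberg (2019), Scully and Doval (2024) and Chawla et al. (2024) prove constant-factor guarantees for them in several models. Some of those policies randomize their commitments. Our lower bound covers that kind of randomization.

The closest work in spirit is by Gore and Kalyanakrishnan (2026), who distinguish indices that are frozen while an arm waits from indices that use a clock or fresh randomness. They show that frozen indices cannot achieve polylogarithmic frequentist cumulative regret on all instances, whereas KL-UCB and Thompson sampling do. They also note that the Gittins index is frozen and is nevertheless optimal for its stationary, discounted Bayes objective. Our separation occurs within such an objective, and it is caused by the stopping decision.

In the second stream, Chernoff (1961) studies the sequential test of the sign of a normal mean with linear loss. Bickel and Yahav (1972) obtain its first-order Bayes risk for small sampling costs. Chick and Frazier (2012) and Chick et al. (2026) develop selection procedures with sampling costs. Near-ties between the two best alternatives also drive the Bayesian rates of Komiyama et al. (2021), Huang et al. (2026) and Russo and Pacchiano (2026). Huang et al. use the prior density of ties and a reduction to a sign problem, as we do.

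Our expansion of $R^*$ follows this line of work and serves as a benchmark. The contributions here are the regret of deterministic index policies and the optimality results for randomized ones.

## 3. Preliminaries

Let $H_i=\prod_{l\ne i}F_l$, where products run over simulated alternatives. The following measures describe how likely it is that two alternatives nearly tie for best at level $x$. For distinct $i,j\ge1$,
$$\lambda_{ij}(dx)=\mathbf 1\{x>m\}\,f_i(x)f_j(x)\prod_{l\ne i,j}F_l(x)\,dx.\tag{3}$$
The measure $\lambda_{0j}=\lambda_{j0}$ is a point mass at $m$ of weight $f_j(m)H_j(m)$.

A *test* observes $S(t)=ut+B(t)$, where $B$ is a standard Brownian motion. It stops at a time $\tau$ and guesses the sign of $u$, and it may randomize. Its risk is $\rho(u)=\mathrm E_u[\tau+|u|\mathbf 1\{\text{wrong}\}]$. Chernoff's problem with a flat prior has value
$$K=\inf\int_{-\infty}^\infty\rho(u)\,du.\tag{4}$$
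Let $K_U$ be the infimum of $\int_{-U}^U\rho$ over tests with $\tau\le U^2$.

**Lemma 1.** *We have $0<K<\infty$, and $K_U\to K$ as $U\to\infty$. The infimum in (4) is unchanged if it is taken over tests with bounded $\tau$.*

We also need a test with finitely many looks. Put
$$\ell=\log(1/\delta),\qquad L=\delta^{-2/3}\ell^{-3},\qquad N=\lceil\ell^4\rceil.$$
Let $Z$ be standard normal. For $s,y>0$, set $J_N(z)=|z|/2$ and, for $1\le r<N$,
$$J_r(z)=\max\Big\{\frac{|z|}2,\ -y\delta sL+\mathrm EJ_{r+1}\Big(z+Z\sqrt{\tfrac{s}{Lr(r+1)}}\Big)\Big\}.\tag{5}$$
Define the thresholds $b_r=b_r(s,y)=\min\{z\ge0:J_r(z)=z/2\}$. Note that $b_N=0$.

**Lemma 2.** *Fix $s,\eta>0$, and let $wD(w)$, $w>0$, be a Brownian motion with drift $\xi$ and variance $s$ per unit of $w$. Stop at the first $r$ with $|D(rL)|\ge b_r$, and guess that $\xi$ has the sign of $D(rL)$. For all small $\delta$, uniformly in $y\ge\eta$, every threshold satisfies $b_r\le\ell/\sqrt{rL}$, and*
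$$\int_{-\infty}^\infty\mathrm E_\xi\big[y\delta s(r-1)L+|\xi|\mathbf 1\{\text{wrong}\}\big]\,d\xi\le(K+\eta)\,s^{4/3}(y\delta)^{2/3}.\tag{6}$$

## 4. The Regret of Deterministic Index Policies

Consider a hierarchical policy. Let $X_i=\mu_i(\tau_i)$ and $Y_i=e^{-\delta\tau_i}X_i^+$, with $X_i=\theta_i$ and $Y_i=0$ when $\tau_i=\infty$. Charging the manager only for the time spent on the winner gives a bound in terms of independent variables.

**Lemma 3.** *Every hierarchical policy has $V^\pi\le\mathrm E\max\{m,Y_1,\dots,Y_k\}$.*

Because alternative $i$ does not know where its rivals lie, it faces an averaged payoff. Informally, stopping at level $x$ after $n$ replications costs about $\sigma_i^2H_i'(x)/(2n)$ through incorrect selection and $\delta nxH_i(x)$ through delay. Balancing the two, as in the pointwise optimal rules of Bickel and Yahav (1967), suggests the constant
$$A=\sum_{i=1}^kA_i,\qquad A_i=\sigma_i\int_m^\infty\sqrt{2xH_i(x)H_i'(x)}\,f_i(x)\,dx>0.\tag{7}$$

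**Theorem 1.** *Fix $k\ge2$, $m$, the priors and the variances, and let $\delta\to0$.*

*(a) We have*
$$\frac A{\sqrt2}\le\liminf\frac{R^{\rm hier}}{\delta^{1/2}}\le\limsup\frac{R^{\rm det}}{\delta^{1/2}}\le A.$$
*The lower bound holds uniformly over all $M$-fold refinements.*

*(b) Suppose that the simulated alternatives have the same prior and variance and must all use the same rule. Then the best regret in either class is $(A+o(1))\delta^{1/2}$.*

## 5. The Regret of Randomized Index Policies

### 5.1. Offers and Objections

In the procedure below, an alternative usually bids a generous upper confidence bound and asks to be simulated. Occasionally it is *candid*. It then offers itself for implementation, objects to a rival's possible offer, or concedes to alternative 0. An offer succeeds only if it outbids every objection. This resembles the comparison of lower and upper confidence bounds in Kalyanakrishnan et al. (2012), but here the rule that the highest index wins must carry out the comparison.

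Two difficulties arise. Close rivals must not make offers at the same time, and an objector must know whose offer it is answering. Both are resolved by the generous bounds, which keep the sample sizes of close rivals in proportion to their standard deviations. Each contender can therefore use its own sample size as a clock, and the contenders take turns.

### 5.2. The Procedure

Fix $\eta>0$, and put $\gamma=\delta^{1/(20k)}$ and $w_j=t_j/\sigma_j$. Divide the $w$-axis into *slots* according to the value of $\lfloor\gamma^{-1/2}\log w\rfloor$. Three consecutive slots with residues $3i-3$, $3i-2$, $3i-1$ modulo $3k$ form a *turn* of alternative $i$. For $1\le r\le N$, *look* $r$ is the interval $[rL,\,rL(1+\gamma^{1/4})]$. The looks are disjoint for small $\delta$.

Alternative $j\ge1$ computes margins $\beta_{ij}$, $0\le i\le k$, from its own state.

- If $w_j$ lies in look $r$ and $i\ne j$, then $\beta_{ij}=b_r(\sigma_i+\sigma_j,y)$. Here $y=m+\eta$ if $i=0$. Otherwise $y=y(\mu_j)$, where $y(x)=\eta(\lfloor x^+/\eta\rfloor+1)$.
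- In all other cases $\beta_{ij}=\ell/\sqrt{w_j}$, which we call the *wide* margin.

By Lemma 2, $0\le\beta_{ij}\le2\ell/\sqrt{w_j}$.

**Procedure $\mathcal R(\eta)$.** Alternative 0 always bids $(m-\frac12,\text{implement})$. At each stage, each $j\ge1$ is candid with probability $\gamma$, independently. It submits the first applicable bid in this list, where "simulate" means one replication.

1. *Deadline.* If $w_j\ge2NL$, bid $(\infty,\text{implement})$.
2. *Regular bid.* If not candid, bid $\big(\mu_j+1/(\gamma\sqrt{w_j}),\text{simulate}\big)$.
3. *Concession.* If $\mu_j<m-\beta_{0j}$, bid $(m-1,\text{simulate})$.
4. *Offer.* If $w_j\ge\delta^{-1/4}$, $w_j$ is in the middle slot of a turn of $j$, and $\mu_j\ge m+\beta_{0j}$, bid $(\mu_j,\text{implement})$.
5. *Objection.* Bid $(\max\{m,\mu_j+\beta_{ij}\},\text{simulate})$, where $i$ owns the turn that contains $w_j$.

The *calendar version* uses no coins. In it, all alternatives are candid exactly when the stage number is a multiple of $\lceil1/\gamma\rceil$. Neither version needs the rivals' priors, and the only dynamic programs to be solved are the one-dimensional recursions (5).

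**Theorem 2.** *Fix $k\ge2$, $m$, the priors and the variances, and put*
$$\Lambda_\eta=\sum_{0\le i<j\le k}(\sigma_i+\sigma_j)^{4/3}\int(x+\eta)^{2/3}\,\lambda_{ij}(dx).$$
*As $\delta\to0$, both versions of Procedure $\mathcal R(\eta)$ have regret at most $\big((K+\eta)\Lambda_\eta+o(1)\big)\delta^{2/3}$. Moreover,*
$$R^{\rm rnd}\sim R^*\sim K\Lambda_0\,\delta^{2/3}.\tag{8}$$

Thus $R^{\rm rnd}/R^*\to1$, while $R^{\rm det}/R^*$ grows like $\delta^{-1/6}$. In particular, for any fixed priors and all small $\delta$, a randomized index policy strictly beats every hierarchical policy.

## 6. The Diffusion Limit

Theorem 2 concerns the regime in which information is nearly free. In the diffusion limit, discounting remains substantial and many alternatives can be in contention at once. A subscript $M$ refers to the $M$-fold refinement.

**Theorem 3.** *Fix $k\ge2$, $m$, the priors and the variances, and allow bids to request batches, as in §1.2.*

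*(a) For every $\delta>0$, $V^*_M-V^{\rm rnd}_M\to0$ as $M\to\infty$.*

*(b) There is a $\delta_0>0$ such that $V^*_M-V^{\rm hier}_M\ge\frac12A\delta^{1/2}$ for all $\delta<\delta_0$ and all $M$.*

Part (a) rests on a general device. Any finite decision table can be carried out by independent random bids, with a small probability of error, at the cost of some idle replications. A proposed action is very unlikely to win unless every rival's state matches the table entry behind it. The number of idle replications does not grow with $M$, so their cost vanishes.

## 7. Discussion and Conclusions

Coins and calendars are of no use to a manager who can condition on the joint state. Within the class of index policies, either one changes the order of the regret. What limits a deterministic index is that an alternative cannot take back its request to be implemented.

The results have several limits. Outside the setting of Theorem 1(b), we determine the constant for deterministic policies only within a factor $\sqrt2$. The parameters of Procedure $\mathcal R(\eta)$ were chosen for the proof, and we make no claim about its performance at a particular $\delta$. The construction in Theorem 3 starts from the solution of the joint dynamic program, so it saves no computation. Whether Theorem 3(a) holds without batch requests remains open, as do extensions to unknown variances and correlated priors.

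---

## Appendix: Mathematical Proofs

Constants $C$ may depend on the fixed data and on $\eta$, but not on $\delta$. Except in Lemma 3 and Theorem 3(a), $\delta$ is assumed small. We write $\Phi$ for the standard normal distribution function.

Let $g_j=\theta^*-\theta_j$, and let $g$ be the gap between the two largest of $\theta_0,\dots,\theta_k$. Because the priors are normal,
$$\mathrm E[(1+\theta^*)\mathbf 1\{g\le z\}]\le Cz\quad\text{for all }z>0.\tag{A.1}$$
The variable $\mu_j(n)-\theta_j$ is $\mathrm{Normal}(0,\sigma_j^2/t_j)$. By a union bound, with probability $1-O(\delta^3)$,
$$|\mu_j(n)-\theta_j|\le\sigma_j\sqrt{8\ell/t_j}\quad\text{for all }j\ge1\text{ and all integers }0\le n\le1/\delta.\tag{A.2}$$
By the Cauchy–Schwarz inequality, an event of probability $O(\delta^3)$ contributes $O(\delta^{3/2})$ to the regret.

### Proof of Lemma 1

Cutting a test off at time $U^2$ multiplies its loss by at most $1+1/U$ when $|u|\le U$. Hence $K_U\le(1+1/U)K$.

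Conversely, take a test with $\tau\le U^2$, where $U\ge4$, and precede it by a screen. Put $n_0=\lfloor\frac12\log_2U\rfloor$. At the times $4^{-n}$, $n\ge n_0$, the screen stops and guesses the sign of $S$ if $|S(4^{-n})|\ge n2^{-n}$. By the Borel–Cantelli lemma this inequality holds for only finitely many $n$, so the screen is well defined. If it does not stop, apply the given test to the increments after time $4^{-n_0}$.

The errors of the screen add at most
$$2\sum_{n\ge n_0}\int_0^\infty u\,\Phi(-n-u2^{-n})\,du\le\sum_{n\ge n_0}4^ne^{-n^2/2}$$
to the integrated risk. The screen reaches time $4^{-n}$ only if $|S(4^{-n-1})|<(n+1)2^{-n-1}$. Its duration therefore adds at most $\sum_{n\ge n_0}4^{-n}(n+1)2^{n+2}$. On $|u|>U$, the given test adds at most
$$\int_{|u|>U}(U^2+|u|)\,\Phi(n_0-|u|2^{-n_0})\,du.$$
All three terms are finite and vanish as $U\to\infty$. So there are bounded tests with integrated risk at most $K_U+o(1)$. This proves every claim except $K>0$.

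The relative entropy between the stopped laws under $u$ and $-u$ is $2u^2\mathrm E_u\tau$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-2u^2\mathrm E_u\tau}$. For $1\le u\le2$ it follows that $\rho(u)+\rho(-u)\ge\inf_{t\ge0}(t+\frac12e^{-8t})>0$. □

### Proof of Lemma 2

Give $\xi$ the Lebesgue prior. Then $D(L)$ has Lebesgue distribution, and the posterior at look $r$ is $\mathrm{Normal}(D(rL),s/(rL))$. The next increment of the posterior mean is centered normal with variance $s/(Lr(r+1))$.

The posterior loss from guessing the sign of $D(rL)$ is $\frac12\mathrm E[|\xi|\mid\text{data}]-\frac12|D(rL)|$, and the first term is a martingale. Thus (5) is the Bellman equation for minimizing the left side of (6) over all tests with these looks, including randomized ones.

By induction, $J_r$ and the continuation value are even and $\frac12$-Lipschitz. It is therefore optimal to stop when $|D(rL)|\ge b_r$ and to continue otherwise. At $|D(rL)|=\ell/\sqrt{rL}$, the posterior loss is at most $\sqrt{s/L}\,e^{-\ell^2/(2s)}$. This is less than the cost $y\delta sL$ of another look, so $b_r\le\ell/\sqrt{rL}$.

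It remains to exhibit one test that satisfies (6). Put $a=(y\delta/s)^{1/3}$. In the time scale $t=a^2sw$, the process $awD(w)$ has unit variance and drift $u=\xi/(sa)$. Its path between looks can be filled in with Brownian bridges, whose laws do not involve $\xi$.

Apply a bounded test with $\int\rho\le K+\eta$, and report its decision at the next look. There are enough looks because $a^2sNL\to\infty$ uniformly in $y\ge\eta$. Since $y\delta s(r-1)L\le sa\tau$, the left side of (6) is at most $(sa)^2(K+\eta)$, as required. □

### Proof of Lemma 3

Let $\mathcal H_i$ be generated by the seed of alternative $i$ and its output through $\tau_i$. The pair $(T,I)$ is determined by $\mathcal H_1,\dots,\mathcal H_k$ and the manager's own randomization. Given these, $\theta_i$ has mean $X_i$. Hence $V^\pi=\mathrm E[e^{-\delta T}X_I]$, where $X_0=m$. The claim follows because $T\ge\tau_I$ when $I\ge1$. □

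### Proof of Theorem 1

For the lower bounds, take a sequence $\delta\to0$ and hierarchical policies in arbitrary refinements. We may assume that their regrets $R$ tend to 0.

Let $\psi$ be convex, nondecreasing, 1-Lipschitz and constant on $(-\infty,m]$. Given $\mathcal H_i$, the value $\theta_i$ is $\mathrm{Normal}(X_i,\sigma_i^2/(t_{0i}+\tau_i))$. Therefore
$$\mathrm E[\psi(\theta_i)-\psi(Y_i)]=\mathrm E[P(X_i,\tau_i)+Q(X_i,\tau_i)],\tag{A.3}$$
where
$$P(x,n)=\mathrm E\psi\Big(x+\frac{\sigma_iZ}{\sqrt{t_{0i}+n}}\Big)-\psi(x),\qquad Q(x,n)=\psi(x)-\psi(e^{-\delta n}x^+).$$
Both functions are nonnegative. In $n$, the function $P$ is nonincreasing and $Q$ is nondecreasing.

*Step 1: Convergence.* Let $\psi_i(y)=\mathrm E\max\{y,m,\max_{j\ne i}\theta_j\}$. Since $Y_j\le\mathrm E[\theta_j^+\mid\mathcal H_j]$ and $m\ge0$, Lemma 3 and Jensen's inequality give $R\ge\mathrm E[\psi_i(\theta_i)-\psi_i(Y_i)]$.

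Take $\psi=\psi_i$ in (A.3). For each finite $n$, the function $P(\cdot,n)$ is continuous and strictly positive. The $X_i$ are bounded in $L^2$, so $\tau_i\to\infty$ in probability. Hence $X_i\to\theta_i$ in $L^2$.

The slope of $\psi_i$ on $(m,\infty)$ is $H_i\ge H_i(m)>0$. Since $\mathrm EQ(X_i,\tau_i)\to0$, we get $\max\{Y_i,m\}\to\max\{\theta_i,m\}$ in probability. The distribution function $G_i$ of $Y_i$ therefore tends to $F_i$ locally uniformly on $(m,\infty)$.

*Step 2: One alternative.* Now let $\psi$ depend on $\delta$. Suppose that, locally uniformly on $(m,\infty)$, we have $\psi'\ge(1-o(1))H_i$ and, as measures, $\psi''\ge(\kappa-o(1))H_i'$, where $\kappa>0$. We claim that
$$\liminf\delta^{-1/2}\,\mathrm E[\psi(\theta_i)-\psi(Y_i)]\ge\sqrt\kappa\,A_i.\tag{A.4}$$
Write $n=\nu\delta^{-1/2}$. Uniformly for $(x,\nu)$ in compact subsets of $(m,\infty)\times(0,\infty)$, convexity and the derivative bounds give
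$$\delta^{-1/2}P(x,n)\ge(1-o(1))\frac{\kappa\sigma_i^2H_i'(x)}{2\nu},\qquad\delta^{-1/2}Q(x,n)\ge(1-o(1))\,\nu xH_i(x).$$
The monotonicity of $P$ handles small $\nu$, and that of $Q$ handles large $\nu$. Hence, locally uniformly in $x>m$,
$$\delta^{-1/2}\inf_{0\le n\le\infty}(P+Q)(x,n)\ge(1-o(1))\,\sigma_i\sqrt{2\kappa xH_i(x)H_i'(x)}.$$
Since $X_i\to\theta_i$, Fatou's lemma gives (A.4).

*Step 3: The lower bounds.* In $\mathrm E\theta^*$, replace $\theta_1,\dots,\theta_k$ by $Y_1,\dots,Y_k$ one at a time. Lemma 3 and independence give
$$R\ge\sum_i\mathrm E[\tilde\psi_i(\theta_i)-\tilde\psi_i(Y_i)],\qquad\tilde\psi_i(y)=\mathrm E\max\Big\{y,m,\max_{1\le j<i}Y_j,\max_{j>i}\theta_j\Big\}.$$
On $(m,\infty)$ we have $\tilde\psi_i'=\prod_{j<i}G_j\prod_{j>i}F_j$. The $G_j$ are nondecreasing, so Step 1 gives
$$\tilde\psi_i''\ge(1-o(1))\sum_{j>i}f_j\prod_{l\ne i,j}F_l.$$
Making the replacements in the reverse order gives the same bound with the sum over $1\le j<i$. The average of the two functions satisfies the hypothesis of Step 2 with $\kappa=\frac12$. This proves the lower bound in (a).

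In case (b), all $G_i$ equal some $G$ and all $F_i$ equal some $F$. By the convexity of $z\mapsto z^k$,
$$R\ge\int_m^\infty(G^k-F^k)\ge k\int_m^\infty F^{k-1}(G-F)=k\,\mathrm E[\psi_1(\theta_1)-\psi_1(Y_1)].$$
Step 2 now applies with $\kappa=1$.

*Step 4: The upper bound.* Take Lipschitz functions $\nu_i:\mathbb R\to[\epsilon,1/\epsilon]$, and let constants depend on them. Let $\tau_i$ be the first $n$ with $n\ge\delta^{-1/2}\nu_i(\mu_i(n))$. Before $\tau_i$, alternative $i$ bids $\mu_i+\ell/\sqrt{t_i}$ for one replication. At $\tau_i$ it bids $X_i$ for implementation. Alternative 0 bids $X_0=m$.

On the event (A.2), every index of alternative $i$ is at least $X_i$, so $I$ maximizes $X_i$. Also $|X_i-\theta_i|\le\delta^{1/5}$. If $g\ge\delta^{1/6}$, an inferior alternative $j$ is thus simulated only while $2\ell/\sqrt{t_j}\ge g/2$, which is $O(\ell^2\delta^{-1/3})$ times.

It follows that the bounded variable $\delta^{1/2}T$ tends in probability to $\nu_i(\theta_i)$ when $i\ge1$ is best, and to 0 when alternative 0 is best. The first term of (2) therefore has expectation at most
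$$(1+o(1))\,\delta^{1/2}\sum_i\int_m^\infty x\nu_iH_if_i\,dx.$$

Up to $O(\delta^{3/2})$, the second term has expectation at most
$$\sum_{i\ne j}\mathrm E\big[(\theta_i-\theta_j)\mathbf 1\{\theta_i=\theta^*,\,X_j\ge X_i\}\big].$$
In the $(i,j)$ term, substitute $\theta_i-\theta_j=\delta^{1/4}u$ and $B_l(n)=\delta^{-1/4}\tilde B_l(\delta^{1/2}n)$. Let the level $x$ be $\theta_i$, or $m$ if the pair contains 0. For fixed $x$, $u$ and paths $\tilde B_l$, each simulated member $l$ of the pair satisfies
$$\delta^{1/2}\tau_l\to\nu_l(x),\qquad\delta^{-1/4}(X_l-\theta_l)\to\sigma_l\tilde B_l(\nu_l(x))/\nu_l(x).$$
The event $X_j\ge X_i$ forces $u\le C(1+|x|+\max_l\sup_{[0,2/\epsilon]}|\tilde B_l|)$, so dominated convergence applies. Since $\int_0^\infty u\Phi(-u/v)\,du=v^2/4$, the term is asymptotic to
$$\frac{\delta^{1/2}}4\int\Big(\frac{\sigma_i^2}{\nu_i}+\frac{\sigma_j^2}{\nu_j}\Big)d\lambda_{ij},$$
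where alternative 0 contributes no summand. Adding up, the regret of this policy satisfies
$$\limsup\frac R{\delta^{1/2}}\le\sum_i\left\{\int_m^\infty\Big(x\nu_iH_i+\frac{\sigma_i^2H_i'}{2\nu_i}\Big)f_i\,dx+\frac{\sigma_i^2f_i(m)H_i(m)}{2\nu_i(m)}\right\}.$$
Let $\nu_i$ approximate the pointwise minimizer of the integrand, with a tall, narrow spike at $m$. The right side then comes arbitrarily close to $A$. Identical alternatives can use the same $\nu_i$, which completes (b). □

### Proof of Theorem 2

*Step 1: A lower bound for every policy.* Fix $U$ and $\epsilon>0$. For a pair $\{i,j\}$ with $i\ge1$, put $s=\sigma_i+\sigma_j$ and write
$$\theta_i=x+\sigma_iau,\qquad\theta_j=x-\sigma_jau,\qquad a=(x\delta/s)^{1/3}.$$
If $j\ge1$, then $d\theta_i\,d\theta_j=sa\,du\,dx$. If $j=0$, then $x=m$ and $d\theta_i=sa\,du$. We omit the pairs that contain 0 when $m=0$.

Consider the region where $|u|\le U$, $x\le1/\epsilon$, and $\theta_l\le x-\epsilon$ for every other $l\in\{0,\dots,k\}$. On this region $i$ and $j$ are the two best alternatives, so the regions of different pairs are disjoint.

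For fixed $x$ and fixed other values $\theta_l$, the policy defines a test. At its $n$th replication, form
$$e_n=\frac{S(a^2n)-S(a^2(n-1))}a,$$
which is $\mathrm{Normal}(au,1)$. Give the policy $x+\sigma_ie_n$ if it samples $i$, and $x-\sigma_je_n$ if it samples $j$. Otherwise give it an independent draw from the appropriate distribution. Stop at time $\min\{a^2T,U^2\}$, and guess "positive" exactly when the policy has by then implemented $i$.

Note that $\theta^*\ge x$ and $x\delta=sa^3$. If $a^2T\le U^2$, the loss (2) is at least $(1-o(1))sa$ times the loss of the test. Otherwise it is at least $(1-o(1))saU^2$, while the test loses at most $U^2+U$. The integral of the expected loss with respect to $sa\,du$ is therefore at least
$$(1-o(1))\frac U{U+1}K_U\,s^{4/3}(x\delta)^{2/3}.$$
The prior density is asymptotically constant in $u$ on the region. Integrate over the remaining coordinates and sum over pairs. Then let $U\to\infty$ and $\epsilon\to0$. Lemma 1 gives $\liminf\delta^{-2/3}R^*\ge K\Lambda_0$.

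*Step 2: A good event for the procedure.* The deadline ensures $T\le C\delta^{-2/3}\ell$. Put $\zeta=\delta^{1/3}\gamma^{1/10}$ and $n_\delta=\lceil\delta^{-1/8}\rceil$. We work on the event that (A.2) and the following two statements hold.

(i) For every $j\ge1$ and $r\le N$, whenever $|w_j/(rL)-1|\le2\gamma^{1/4}$,
$$\big|\mu_j-S_j(\sigma_jrL)/(\sigma_jrL)\big|\le\zeta.$$

(ii) Every run of $n_\delta$ consecutive stages among the first $1/\delta$ contains a stage at which all simulated alternatives are candid. It contains at most $2k\gamma n_\delta$ stages at which any is candid.

For a fixed sample size, the difference in (i) is centered normal with standard deviation at most $C\gamma^{1/8}\delta^{1/3}\ell^{3/2}$. Also $\gamma^kn_\delta\ge\delta^{-3/40}$. Normal and binomial tail bounds thus show that the good event has probability $1-O(\delta^3)$. In the calendar version, (ii) always holds. We use no other property of the coins.

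A slot above $\delta^{-1/4}$ spans more than $n_\delta$ replications. So while an alternative crosses such a slot, some stage is *all-candid*. We call a stage *regular* if no alternative is candid.

*Step 3: Sample sizes.* Let $W=\max_jw_j$, $\bar\theta=\max_{j\ge1}\theta_j$ and $d_j=\bar\theta-\theta_j\le g_j$. Suppose that $W\ge\delta^{-1/4}$. By (ii), at most $C\gamma W$ stages so far were not regular. By (A.2), the regular index of $j$ is $\theta_j+(1+O(\gamma\sqrt\ell))/(\gamma\sqrt{w_j})$.

Let $p$ attain $W$. At the last regular stage that $p$ won, $w_p$ was at least $(1-C\gamma)W$. Comparing its index with that of $j$, and noting that $w_j$ has not decreased since, gives
$$\frac1{\sqrt{w_j}}\le(1+C\gamma\sqrt\ell)\Big(\gamma d_j+\frac1{\sqrt W}\Big).\tag{A.5}$$
At the last regular stage that $j$ won, if there was one, its index was at least $\bar\theta+(1-C\gamma\sqrt\ell)/(\gamma\sqrt W)$. This gives
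$$w_j\le C(\gamma d_j)^{-2}+C\gamma W,\qquad d_p\le C\sqrt{\ell/W}.\tag{A.6}$$
By (A.5), the best simulated alternative has $w\ge(1-C\gamma\sqrt\ell)W$. Combining (A.5) with (A.2) gives, for every $j\ge1$,
$$\mu_j\le\theta^*-\frac{g_j}2+C\sqrt{\frac\ell W},\qquad\mu_j+\frac{2\ell}{\sqrt{w_j}}\le\theta^*-\frac{g_j}2+\frac{C\ell}{\sqrt W}.\tag{A.7}$$

*Step 4: Errors occur only at looks or at the deadline.* Let $*$ denote the best alternative. Suppose that some $I\ne*$ is implemented before the deadline. We claim that one of the following holds:

- $*$ is simulated, and it concedes or objects with a margin that is not wide;
- $*=0$, and $I$ offers with a margin $\beta_{0I}$ that is not wide.

By (A.2), an offer with a wide margin implies $\theta_I>m$. This settles the case $*=0$.

Now let $*\ge1$. By (A.2), it cannot concede with a wide margin. Its other bids have index at least $m$, so they defeat alternative 0. If $I\ge1$, then $I$ offers and $W\ge\delta^{-1/4}$. A regular bid or a wide objection by $*$ has index at least $\theta^*+\ell/(2\sqrt W)$, which exceeds $\mu_I$ by (A.7).

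It remains to rule out simultaneous offers by $I$ and $*$. Middle slots of different turns are at least $2\sqrt\gamma$ apart on the logarithmic scale. Since $w_*\ge(1-C\gamma\sqrt\ell)W$, simultaneous offers require $w_I\le e^{-2\sqrt\gamma}W$. Then (A.5) gives $g_I\ge1/(2\sqrt{\gamma W})$, and (A.7) and (A.2) give $\mu_I<\mu_*$. So $I$ does not win, and the claim follows. In particular, no error occurs while $W<L$.

We also bound the size of an error. A winning offer has $\mu_I\ge m$. Moreover, $\mu_I$ is at least the posterior mean of the best simulated alternative, which either bids at least its mean or has a mean below $m$. If alternative 0 wins, that posterior mean is below $m$. In either case, (A.2) and (A.7) give $g_I\le C\sqrt{\ell/W}$ once $W\ge L$. At the deadline, (A.6) applies. Thus in all cases
$$g_I\le g+C\sqrt{\ell/L}.\tag{A.8}$$

*Step 5: Large gaps.* Let $W_0=\max\{2\delta^{-1/4},C_1\ell^2/g^2\}$, where $C_1$ is a large constant. If $W$ rises from $W_0$ to $4W_0$, the best simulated alternative crosses the middle slot of one of its turns. Consider an all-candid stage during that crossing.

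If $*\ge1$, then $*$ offers, and by (A.7) it outbids every rival. If $*=0$, then by (A.7) every simulated alternative concedes. The procedure therefore stops with $W\le5W_0$.

Define $h$ by $10C_1\ell^2/h^2=L$, so that $h$ is a constant multiple of $\delta^{1/3}\ell^{5/2}$. If $g>h$, the procedure stops with $W<L$ and selects correctly. By (A.1), this case contributes at most
$$C\delta\,\mathrm E\big[\theta^*(\delta^{-1/4}+\ell^2/g^2)\mathbf 1\{g>h\}\big]=O(\delta^{3/4}+\delta\ell^2/h)=o(\delta^{2/3}).$$

*Step 6: Exceptional small gaps.* Now let $g\le h$. By (A.8) and the deadline, the loss is at most $C(1+\theta^*)h$. Let $\{i,j\}$ be the two best alternatives, put $s=\sigma_i+\sigma_j$, and define
$$D(w)=\frac{S_i(\sigma_iw)}{\sigma_iw}-\frac{S_j(\sigma_jw)}{\sigma_jw},$$
reading the term for alternative 0 as $m$. Given $\theta$, the process $wD(w)$ is a Brownian motion with drift $\theta_i-\theta_j$ and variance $s$.

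The *reference test* is the test of Lemma 2 applied to $D$. It uses $y=m+\eta$ if the pair contains 0, and $y=y(\theta^*)$ otherwise. In both cases $y\ge\theta^*$.

We discard three events:

- A third alternative is within $\delta^{1/4}$ of $\theta^*$.
- Both $i$ and $j$ are simulated, and $\theta^*$ is within $\delta^{1/4}$ of a multiple of $\eta$.
- For some $r$, $\big||D(rL)|-b_r\big|\le3\zeta$.

On $\{g\le h\}$, the first two have $(1+\theta^*)$-weighted probability $O(h\delta^{1/4})$. Given $\theta$, the third has probability at most $CN\zeta\sqrt{NL}=O(\ell^5\gamma^{1/10})$. Together they contribute $O(h^2(\delta^{1/4}+\ell^5\gamma^{1/10}))=o(\delta^{2/3})$.

*Step 7: Comparison with the reference test.* Exclude those events, and consider stages with $W\ge L/2$. Since $h\sqrt W\le C\ell^3$, (A.5) shows that each simulated member of the pair has $w\ge(1-C\gamma\ell^3)W$. This has three consequences:

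- The members' posterior means are within $Ch$ of $\theta^*$, so their margins against each other use the same $y$ as the reference test.
- If both are simulated and one is in the middle slot of a turn, the other is in the same turn.
- If a member is in look $r$, then $|\mu_i-\mu_j-D(rL)|\le2\zeta$ by (i), where $\mu_0=m$.

By (A.7), every simulated outsider $l$ has $\mu_l+2\ell/\sqrt{w_l}\le\theta^*-\delta^{1/4}/3$. If the pair contains 0, outsiders therefore concede whenever they are candid. Otherwise $m\le\theta^*-\delta^{1/4}$. Both members then clear their margins against alternative 0, and they outbid alternative 0 and every candid outsider. In either case, only a member of the pair can be implemented.

Suppose that the reference test stops at look $r$, so that $|D(rL)|>b_r+3\zeta$. That look contains a complete turn of every simulated alternative, because $\gamma^{1/4}/\sqrt\gamma\to\infty$.

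If the test chooses a simulated alternative, its offer wins at any all-candid stage in the middle slot of that turn. If the test chooses 0, every simulated alternative concedes at any all-candid stage at which the other member is in look $r$. Hence the procedure stops no later than look $r$, with
$$W\le rL(1+2\gamma^{1/4})<(r+1)L.$$

Suppose next that the procedure errs. By Step 4 and the facts above, it does so in some look $r'\le r$, with $\mu_I-\mu_*\ge b_{r'}$. Then $D(r'L)$, signed in favor of $I$, is at least $b_{r'}-2\zeta$. Since the third event was discarded, it exceeds $b_{r'}$. Thus $r'=r$, and the reference test errs too.

By (A.6), outsiders receive at most $C\gamma^{-2}\delta^{-1/2}+C\gamma W=o(rL)$ replications. If the procedure stops with $W<L/2$, then simply $T\le CL$. In all cases the loss is at most
$$(1+o(1))\big[y\delta s(r-1)L+g\mathbf 1\{\text{reference test errs}\}\big]+C\theta^*\delta L.$$

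*Step 8: Integration.* By (A.1), the last term contributes $O(\delta Lh)=o(\delta^{2/3})$. Given $\theta$, the bracket has the expectation that appears in (6), with $\xi=\theta_i-\theta_j$.

For a simulated pair, use the coordinates $x=\theta^*>m$ and $\xi$. The density of the event that $\{i,j\}$ is the best pair is at most $f_i(x-\xi^-)f_j(x-\xi^+)\prod_{l\ne i,j}F_l(x)$. Replace it by its supremum over $|\xi|\le h$, which tends to the density of $\lambda_{ij}$ and has a Gaussian bound. For a pair $\{i,0\}$, the corresponding supremum tends to $f_i(m)H_i(m)$.

Now integrate over $\xi$ using (6), and use $y\le x+\eta$. The regret is at most $((K+\eta)\Lambda_\eta+o(1))\delta^{2/3}$. Letting $\eta\to0$ and recalling Step 1 proves (8). □

### Proof of Theorem 3

Part (b) follows from the uniform lower bound in Theorem 1, because $V_M^*\ge V_1^*=\mathrm E\theta^*-O(\delta^{2/3})$. For part (a), fix $\delta>0$ and $\epsilon\in(0,1)$.

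*Step 1: A finite table.* Take $\Delta_0>0$, and let a *batch* have length $\Delta=\lceil\Delta_0M\rceil/M$. We may restrict attention to policies that implement the largest posterior mean, which is nonnegative. Any such policy can be imitated by sampling whole batches in advance. This delays implementation by at most $k\Delta$ and loses at most $\delta k\Delta\,\mathrm E\theta^*$. Forcing a stop after $q$ batches loses at most a further $e^{-\delta q\Delta}\mathrm E\theta^*$. Choose $\Delta_0$ and $q$ so that these losses total less than $\epsilon$ for all large $M$.

The batch problem is a finite-horizon dynamic program in the posterior means and batch counts. Its action values are 1-Lipschitz in $\mu$ for the maximum norm, because the law of each increment does not depend on $\mu$.

Partition $\mathbb R$ into finitely many intervals, with no prior mean as an endpoint, and choose a representative point in each. Use the action that is optimal at the representative points. At each of at most $q+1$ decisions, this loses at most twice the expected rounding error. Since $\mathrm E\mu_j^2\le\mathrm E\theta_j^2$ at every decision, a partition that does not depend on $M$ makes the total less than $\epsilon$.

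The *cell* of alternative $j$ consists of the interval containing $\mu_j$ and its number of completed batches. We have obtained a table of decisions, indexed by joint cells $p=1,\dots,P$, whose value is within $2\epsilon$ of $V_M^*$. The number $P$ does not depend on $M$.

*Step 2: The bids.* The *owner* of entry $p$ is the alternative that the table simulates or implements there. Let $k_p$ be the number of simulated alternatives other than the owner. Alternative $j\ge1$ *matches* $p$ if its cell is the $j$th coordinate of $p$. Alternative 0 matches every entry.

Put $a=(k+1)(P+1)$, and take $z>0$ small. Each alternative draws one bid from the following list.

- For each matching $p$, a simulated alternative bids $-2p$ for one short replication with probability $z^p$.
- For each matching $p$ that it owns, an alternative makes *proposal $p$* with probability $z^{a-pk_p}$. The index is $-2p+1$. The action is the table's decision: either implementation or simulation to the end of the current batch.
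- With the remaining probability, a simulated alternative bids 0 for one short replication, and alternative 0 bids $-\infty$.

Proposal $p$ wins exactly when every other index is below $-2p+1$. All proposals have probability at most $z^{P+1}$. A simulated alternative other than the owner therefore bids that low with probability $z^p(1+O(z))$ if it matches $p$, and $O(z^{p+1})$ if it does not. Alternative 0, if it is not the owner, does so with probability $1-O(z)$.

At each stage, the proposal for the true joint cell thus wins with probability $z^a(1+O(z))$. All other proposals together win with probability $O(z^{a+1})$. The implied constants depend only on $P$ and $k$. Any stage that no proposal wins is *idle* and runs one short replication.

*Step 3: Comparison.* The table stops after at most $q+1$ decisions. By Step 2, we can choose $z$ and then an integer $n_0$, both independent of $M$, with the following property. For large $M$, with probability at least $1-\epsilon$, the index policy stops after only correct proposals and at most $n_0$ idle stages.

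The paths $\mu_j(\cdot)$ are continuous, and almost surely no $\mu_j(r\Delta_0)$ is an endpoint of the partition. So with probability tending to 1 as $M\to\infty$, the cell of every $j$ is constant on $[r\Delta,\,r\Delta+n_0/M]$ for each $0\le r\le q$.

On both events, the index policy makes the same decisions as the table and takes at most $n_0/M$ extra time. By the Cauchy–Schwarz inequality,
$$\limsup_{M\to\infty}(V_M^*-V_M^{\rm rnd})\le2\epsilon+C\sqrt\epsilon.$$
Since $\epsilon$ is arbitrary, part (a) follows. □
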